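# Universality of Possible Pairs of Total and Direct Effects in Linear Gaussian Networks with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal network is unknown, observational data determine a set of possible pairs of total and direct effects of a treatment on a response. For faithful acyclic models, this set is finite and is obtained by local regressions. We determine what it can be when feedback is allowed. Our models are linear and Gaussian, have independent errors, and are faithful. Their feedback is limited by a bound $\gamma<1$ on the spectral radius of the matrix of absolute coefficients. For every $\gamma>0$, we prove that a nonempty subset of the plane is the set of possible pairs for some covariance matrix if and only if it is compact and semialgebraic. Any two such sets arise from distributions with the same conditional independence relations and the same covariances within any prescribed distance of the treatment and the response. Finally, deciding whether the pair is identified is complete for the universal theory of the reals, even when one faithful model is supplied. These results concern the class of all faithful distributions, not generic parameter values.

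**Keywords:** causal networks, feedback, total effects, direct effects, partial identification, universality

## 1. Introduction

An observational study of a treatment usually asks how much the treatment changes a response, and how much of that change is direct. If the causal network is unknown, several models may fit the data and give different answers. What the data can tell us is then the set of pairs of total and direct effects over these models.

For directed acyclic graphs (DAGs) under causal sufficiency and faithfulness, this set is well understood. Maathuis et al. (2009) list the possible total effects, and Nandy et al. (2017) treat joint interventions. Liu et al. (2020) list the possible pairs. In the Gaussian case their solution has three features. The set is finite. Each of its points is a rational function of the covariance matrix. Once the conditional independence relations are known, only the covariances of the treatment, the response and their adjacent vertices are needed.

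Liu et al. (2020) also apply their method to simulated gene networks, and suggest that directed cycles may explain its weaker performance on one data set. This raises the question of which of the three features survive feedback. One might hope that weak feedback only replaces the finite list by a few simple curves or regions.

Several parts of the cyclic theory are known. In linear models, d-separation still implies conditional independence (Spirtes, 1995; Koster, 1996), and Markov equivalence can be checked in polynomial time (Richardson, 1996). With non-Gaussian errors, equivalent models differ by permuting the equations (Lacerda et al., 2008). With Gaussian errors they differ by orthogonal transformations, which Ghassami et al. (2020) use to study equivalence of graphs. Even a known directed cycle typically has two Gaussian parameter values with the same distribution (Drton et al., 2011; see also arXiv:2612.18781). The closest complexity result is due to Dörfler et al. (2024). They show that identification from a given covariance matrix is hard for the universal theory of the reals when the graph is known and errors may be correlated. These works do not describe the set of possible effects over all faithful cyclic models.

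In this paper, we characterize the sets that can occur. For any positive bound on the feedback, they are all the nonempty compact semialgebraic sets. A circle, an annulus, and a triangle together with an isolated point are examples. Each is exactly the set of possible pairs, with no further solutions from any other faithful graph. All three features of the acyclic solution therefore fail.

The theorem is a universality result in the spirit of Mnëv (1988). Its proof uses the classical correspondence between solutions of Riccati equations and invariant subspaces (Willems, 1971). The idea of encoding equations as conditions on subspaces is familiar from Reineke (2013). The main work is to impose these conditions on every faithful model when no graph is given.

Section 2 fixes the notation. Section 3 states the characterization and gives the construction. Section 4 derives the consequences for local learning, and Section 5 discusses the scope of the results. All proofs are in Appendix A.

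## 2. Notation and Definitions

Let $x$ be a centered Gaussian vector of $n$ variables, with positive definite covariance matrix $\Sigma$ and precision matrix $K=\Sigma^{-1}$. We identify vertices with variables. Two of them are the treatment $X$ and the response $Y$.

A *model* of $\Sigma$ is a system $x=Bx+\varepsilon$ in which $B$ has zero diagonal, $I-B$ is invertible, and $\Omega=\operatorname{Var}(\varepsilon)$ is diagonal. Its graph has an edge $u\to v$ when $B_{vu}\ne0$. Cycles, including cycles of length two, are allowed. The model is *faithful* if $u$ and $v$ are d-separated by $C$ whenever $\operatorname{Cov}(u,v\mid C)=0$.

Put $Q=\Omega^{-1/2}(I-B)$, with rows $q_v^\top$. Then

$$K=Q^\top Q=\sum_v q_vq_v^\top. \tag{1}$$

Conversely, every square solution $Q$ of (1) with nonzero diagonal gives a model.

**Definition 1 (Total and direct effects)** *The direct effect is $DE=B_{YX}$. The total effect $TE$ is the derivative of the mean of $Y$ with respect to a constant that replaces the equation of $X$. It is defined when the modified system has a unique solution.*

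The change in the mean vector is annihilated by every row except $q_X$. It is therefore proportional to column $X$ of $Q^{-1}=\Sigma Q^\top$, and

$$TE=\frac{\operatorname{Cov}(q_X^\top x,Y)}{\operatorname{Cov}(q_X^\top x,X)},\qquad DE=-\frac{Q_{YX}}{Q_{YY}}. \tag{2}$$

Write $\rho$ for the spectral radius and $|B|$ for the entrywise absolute value. The number $\rho(|B|)$ does not depend on the units of the variables, and it is zero exactly for acyclic graphs. If it is less than one, iterating the equations converges, both before and after any intervention.

**Definition 2 (Possible pairs)** *For $0\le\gamma<1$, let $\mathcal E_\gamma(\Sigma)$ be the set of pairs $(TE,DE)$ of all faithful models of $\Sigma$ with $\rho(|B|)\le\gamma$.*

When $\Sigma$ is faithful to a DAG, $\mathcal E_0(\Sigma)$ is the set found by Liu et al. (2020).

Let $H(\Sigma)$ be the undirected graph joining $u$ and $v$ when $K_{uv}\neq0$. The neighbors of a vertex in this graph form its Markov blanket. We call $\Sigma$ *perfect* if $\operatorname{Cov}(u,v\mid C)=0$ only when $C$ separates $u$ and $v$ in $H(\Sigma)$.

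**Lemma 3** *In a faithful model, the support of every row $q_v$ is a clique of $H(\Sigma)$. If $\Sigma$ is perfect, every model with this property is faithful.*

We identify a vector $q$ with the variable $q^\top x$, and a symmetric matrix with its quadratic form. Variables are *orthonormal* if they are uncorrelated and have variance one. Since (1) is equivalent to $Q\Sigma Q^\top=I$, we have two facts.

- **(O1)** Suppose $K$ is a sum of positive semidefinite forms whose ranks add up to $n$. Writing each form as a sum of as many squares as its rank gives $n$ orthonormal variables.
- **(O2)** If $q_1,\ldots,q_j$ are orthonormal, then $K-\sum_iq_iq_i^\top$ is positive semidefinite of rank $n-j$.

A set is *semialgebraic* if it is defined by a finite Boolean combination of real polynomial inequalities.

## 3. Characterizing All Pairs of Total and Direct Effects under Feedback

Our main result is the following.

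**Theorem 4** *Let $0<\gamma<1$ and let $S\subseteq\mathbb R^2$ be nonempty. There is a covariance matrix $\Sigma$, on finitely many variables, with $\mathcal E_\gamma(\Sigma)=S$ if and only if $S$ is compact and semialgebraic. Moreover, $\Sigma$ can be chosen so that every faithful model with $\rho(B)\le1$ and a defined total effect has its pair in $S$.*

By the last assertion, the same $S$ is obtained if we only require the usual stability condition $\rho(B)<1$.

The construction has three parts. On a ring of layers, a model amounts to a choice of a subspace. A sparse link makes the effects rational functions of this subspace. Coupling several rings then imposes arbitrary quadratic equations on it.

### 3.1. Models on a Ring

A *ring* consists of layers $x_1,\ldots,x_L\in\mathbb R^m$, with $L\ge4$ and indices modulo $L$, satisfying

$$x_t=A_tx_{t-1}+\xi_t .$$

The $A_t$ are invertible and have operator norm less than one. The $\xi_t$ are independent $N(0,J^{-1})$ vectors. *Link $t$* is the union of layers $t-1$ and $t$.

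The precision form of the ring is $K^\circ=\sum_tF_t^\circ$, where $F_t^\circ=\xi_t^\top J\xi_t$. With $G_t=JA_t$, its blocks are

$$K^\circ_{t,t-1}=-G_t,\qquad K^\circ_{tt}=J+G_{t+1}^\top J^{-1}G_{t+1}.$$

Let $(P_t)$ be the unique periodic solution of $P_t=A_tP_{t-1}A_t^\top+J^{-1}$. Iteration expresses it as a convergent series and shows that it is positive definite.

A *splitting* is a decomposition $K^\circ=\sum_tF_t$ in which $F_t$ is a positive semidefinite form of rank $m$ on link $t$. The next lemma is a periodic, discrete-time version of the Riccati correspondence cited above. We include its proof for completeness.

**Lemma 5** *Splittings correspond bijectively to periodic families of subspaces $W_t\subseteq\mathbb R^m$ with $W_{t-1}=A_t^\top W_t$. If the columns of $U_t$ are a basis of $W_t$, the splitting is*

$$F_t=F_t^\circ+x_{t-1}^\top\Delta_{t-1}x_{t-1}-x_t^\top\Delta_tx_t,\qquad \Delta_t=U_t(U_t^\top P_tU_t)^{-1}U_t^\top, \tag{3}$$

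*with $\Delta_t=0$ if $W_t=0$. The matrix $N_t=J-\Delta_t$ is positive definite, and the range of $F_t$ consists of the variables*

$$y^\top(N_tx_t-G_tx_{t-1})=y^\top(J\xi_t-\Delta_tx_t),\qquad y\in\mathbb R^m. \tag{4}$$

The subspace $W_t$ records the directions in which causation runs backward around the ring.

**Example 1** *Take $m=1$, $L=4$, $J=1$ and $A_t=a$, where $0<a\le\gamma$. The two splittings have $F_t=(x_t-ax_{t-1})^2$ and $F_t=(x_{t-1}-ax_t)^2$. Each gives one cycle with coefficients $a$ and one unstable cycle with coefficients $1/a$. For $X=x_1$ and $Y=x_2$, the possible pairs are $(a,a)$ and $(a^3,0)$.*

### 3.2. A Ring Containing the Treatment and the Response

Fix $m\ge10$ and $\ell\ge0$, and put $L=2\ell+5$ and $s=\ell+3$. The treatment and the response are coordinates 2 and 3 of layer $s$.

Write $e_j$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $E=\mathbf 1\mathbf 1^\top-I$. For $0<\nu\le\tau$, define

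$$J=I-\tau(e_3e_4^\top+e_4e_3^\top)-\nu E,\qquad G_t=\tau(I+\nu E_t)\quad(2\le t\le L).$$

Here $E_t=E$, with two exceptions.

- In $E_2$, rows 2 and 5 are replaced by zero.
- In $E_s$, row 3 is replaced by zero and row 2 by $e_3^\top$.

Link 2 will exclude the zero subspace. Link $s$ will determine the equations of $X$ and $Y$.

To close the ring, put $\Phi=A_L\cdots A_2$ and

$$\pi=J^{-1}(e_6+\nu\mathbf 1),\qquad \bar A=\Phi^{-1}+\beta\pi\mathbf 1^\top,\qquad A_1=\delta\bar A .$$

Since $J\pi$ is positive, we can choose $\beta>0$ so that all entries of $\bar G=J\bar A$ are positive. For small $\tau$, the matrices $J^{-1}$ and $\Phi$ are nonnegative. Hence $1+\beta\mathbf 1^\top\Phi\pi>0$, and $\bar A$ is invertible. We always take $\delta>0$ so small that $\|A_1\|\le\nu$.

For a subspace $W\subseteq\mathbb R^m$, put $W_s=W$ and define the other $W_t$ by $W_{t-1}=A_t^\top W_t$ for $2\le t\le L$. If $W_1\perp\pi$, then $A_1^\top W_1=\Phi^{-\top}W_1=W_L$. Thus every such $W$ gives a splitting.

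**Lemma 6** *Let $\tau$, $\nu$ and $\delta$ be sufficiently small, chosen in this order.*

1. *The graph $H^\circ$ of $K^\circ$ consists of all edges within layers and the edges given by the nonzero entries of the $G_t$. The ring is perfect.*
2. *If a path in $H^\circ\setminus C$, possibly of length zero, joins $u$ to layer 1 or layer $L$, then $\operatorname{Cov}(\pi^\top J\xi_1,u\mid C)\neq0$.*

### 3.3. Coupling Rings

Let $\varphi_1,\ldots,\varphi_k$ be quadratic forms on $\mathbb R^m$. The first is always

$$\varphi_1(w)=w_2^2+\cdots+w_m^2-\tau^2w_1^2, \tag{5}$$

and the others are arbitrary. With $\Psi=A_s\cdots A_2$, let $M_j$ be the symmetric matrix satisfying $\varphi_j(w)=(\Psi^\top w)^\top M_j(\Psi^\top w)$.

The entries of

$$c=J\xi_1,\qquad c'=P_1J\xi_1-x_1$$

form a basis for the span of layers $L$ and 1, because they determine $\xi_1$, $x_1$ and then $x_L$. Let $(g,g')$ be the dual basis of this span. Thus $\operatorname{Cov}(g,c)=\operatorname{Cov}(g',c')=I$ and $\operatorname{Cov}(g,c')=\operatorname{Cov}(g',c)=0$.

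---

**Algorithm 1** Constructing the covariance matrix

**Input:** The ring of Section 3.2, the forms $\varphi_1,\ldots,\varphi_k$, and $\theta,\eta>0$.

**Output:** A covariance matrix $\Sigma$ on $n=rLm$ variables, where $r=k+2$.

1. Take copies $0,\ldots,k+1$ of the ring, with $X$ and $Y$ in copy 0. Call the union of all their layers $L$ and 1 the *hub*.
2. Put $M_{0j}=M_{j0}=M_j$ for $1\le j\le k$, and $M_{ij}=0$ for all other pairs.
3. Keep the hub covariances within each copy. For copies $i\ne j$, set
$$\operatorname{Cov}(g^i,g^j)=\eta(\pi\pi^\top+\theta M_{ij}),\quad \operatorname{Cov}(g^i,g'^j)=\eta\theta I,\quad \operatorname{Cov}(g'^i,g'^j)=0. \tag{6}$$
4. Given the hub, let the remaining parts of the copies be independent. Each has the conditional law that it has in the ring given its own layers $L$ and 1.
5. **Return** the covariance matrix of all the variables.

---

For small $\eta$ the output is positive definite. Each copy has exactly the law of the ring. The difference between $K$ and the direct sum of the matrices $K^\circ$ is supported on the hub, and tends to zero with $\eta$.

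**Lemma 7** *Let $\theta$ and then $\eta$ be sufficiently small. Then $H(\Sigma)$ consists of the copies of $H^\circ$ and all edges within the hub, and $\Sigma$ is perfect.*

Call $W\subseteq\mathbb R^m$ *feasible* if

- **(F1)** $\varphi_1,\ldots,\varphi_k$ vanish on $W$;
- **(F2)** $W_1\perp\pi$;
- **(F3)** $(N_2)_{25}=0$.

For such a $W$, write $N=N_s$ and define

$$q=(N_{33}e_2-N_{23}e_3)^\top(J\xi_s-\Delta_sx_s),\qquad \operatorname{pair}(W)=\left(\frac{\operatorname{Cov}(q,Y)}{\operatorname{Cov}(q,X)},\,-\frac{N_{23}}{N_{33}}\right). \tag{7}$$

**Proposition 8** *Fix $m,k,\ell$ and $0<\gamma<1$. Choose $\tau,\nu,\delta$ sufficiently small in this order, then any forms $\varphi_2,\ldots,\varphi_k$, and then $\theta,\eta$ sufficiently small in this order.*

1. *Every faithful model of $\Sigma$ with $\rho(B)\le1$ and a defined total effect has effects $\operatorname{pair}(W)$ for a feasible $W$.*
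2. *For every feasible $W$, some faithful model with $\rho(|B|)\le\gamma$ has effects $\operatorname{pair}(W)$.*

*If $E_2$ is replaced by $E$, both statements hold with (F3) omitted.*

Theorem 4 follows by choosing forms that describe $S$.

## 4. Consequences for Local Learning

The forms $\varphi_2,\ldots,\varphi_k$ enter only through covariances between different copies. They cannot be seen near the treatment or the response.

**Corollary 9** *Let $S$ and $S'$ be nonempty compact semialgebraic subsets of $\mathbb R^2$, let $0<\gamma<1$, and let $\ell\ge0$. There are $\Sigma$ and $\Sigma'$ on the same variables such that*

1. *they have the same conditional independence relations;*
2. *they agree on all variables within distance $\ell$ of $X$ or $Y$ in $H(\Sigma)=H(\Sigma')$;*
3. *$\mathcal E_\gamma(\Sigma)=S$ and $\mathcal E_\gamma(\Sigma')=S'$.*

For example, take $S=\{(1,1)\}$ and $S'=\{(-1,-1)\}$. Both effects are identified in both distributions. Yet the local covariances and all the conditional independence relations together do not determine their signs.

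**Corollary 10** *For $0<\gamma<1$ and any real algebraic numbers $\alpha,\alpha'$, there is a rational $\Sigma$ with $\mathcal E_\gamma(\Sigma)=\{(\alpha,\alpha')\}$.*

Thus an identified effect need not be obtainable from the covariances by arithmetic operations and radicals.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to solvability of polynomial systems over the reals. The class $\forall\mathbb R$ of their complements contains coNP.

**Theorem 11** *Fix a rational $\gamma\in(0,1)$. Suppose we are given $X$, $Y$ and a rational model that is promised to be faithful with $\rho(|B|)\le\gamma$. Deciding whether $\mathcal E_\gamma(\Sigma)$ is a single point is $\forall\mathbb R$-complete. The same holds for uniqueness of the total effect alone, or of the direct effect alone.*

Local information does still give an outer bound on the direct effect.

**Proposition 12** *Let $MB$ be the Markov blanket of $Y$. If $X\notin MB$, then $DE=0$ in every faithful model. Otherwise, let $b_X$ and $R^2$ be the coefficient of $X$ and the coefficient of determination in the regression of $Y$ on $MB$. With $a=(1-\gamma^2)/2$, every faithful model with $\rho(|B|)\le\gamma<1$ satisfies*

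$$(DE-ab_X)^2\le(\gamma^2+a^2R^2)\,\frac{\operatorname{Var}(Y)}{\operatorname{Var}(X\mid MB\setminus\{X\})}.$$

For $\gamma=0$, this is the extreme-bounds interval that comes from the ellipsoid of Chamberlain and Leamer (1976).

## 5. Conclusions and Discussions

In faithful linear Gaussian models, the set of possible pairs of total and direct effects is finite and locally computable when the feedback is zero. Under any feedback bound $\gamma\in(0,1)$, compactness and semialgebraicity are its only general properties. An exact method that covers all faithful distributions must use distant covariances and must solve a $\forall\mathbb R$-hard problem.

The results have three limitations. First, the constructed distributions are faithful but satisfy other algebraic constraints, so generic parameter values may behave more simply. Second, the number of variables grows with the description of $S$, and the degrees are not bounded. Third, we construct a small copy of $S$ and then change the unit of $Y$. The theorem therefore determines the possible shapes of the set, and it is compatible with approximate local bounds in standardized units. Describing the generic case and sharpening Proposition 12 are natural next problems.

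## Appendix A. Detailed Proofs

**Proof of Lemma 3** Two vertices in the support of $q_v$ are adjacent or have the common child $v$. They are d-connected given all other vertices, so faithfulness makes their entry of $K$ nonzero.

Conversely, suppose all supports are cliques, and take a path that d-connects $u$ and $v$ given $C$. Delete its colliders. No two colliders are consecutive, so consecutive remaining vertices lie in the support of a common row. None of them lies in $C$. Hence $C$ does not separate $u$ and $v$ in $H(\Sigma)$, and perfectness gives $\operatorname{Cov}(u,v\mid C)\ne0$. ■

**Proof of Lemma 5** Comparing blocks shows that every decomposition of $K^\circ$ into forms on the links is given by the first formula of (3), for some symmetric matrices $\Delta_t$. On $(x_{t-1},x_t)$,

$$F_t=\begin{pmatrix}A_t^\top JA_t+\Delta_{t-1}&-G_t^\top\\-G_t&N_t\end{pmatrix}.$$

As $G_t$ is invertible, this matrix is positive semidefinite of rank $m$ exactly when $N_t\succ0$ and the Schur complement of $N_t$ vanishes. The second condition reads

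$$\Delta_{t-1}=A_t^\top\Delta_t(I-J^{-1}\Delta_t)^{-1}A_t. \tag{8}$$

In that case the last $m$ rows span the range, which gives (4).

Given a splitting, let $W_t$ be the range of $\Delta_t$. By (8), $W_{t-1}=A_t^\top W_t$. Let $t$ run over all integers, and choose bases with $U_{t-1}=A_t^\top U_t$. Write $\Delta_t=U_tZ_t^{-1}U_t^\top$, where $Z_t=U_t^\top\Delta_t^+U_t$ and $+$ denotes the pseudoinverse. The identity

$$\Delta_t(I-J^{-1}\Delta_t)^{-1}=U_t(Z_t-U_t^\top J^{-1}U_t)^{-1}U_t^\top$$

turns (8) into $Z_t=Z_{t-1}+U_t^\top J^{-1}U_t$. The matrices $U_t^\top P_tU_t$ satisfy the same recursion. Both sequences tend to zero as $t\to-\infty$, since $U_t\to0$ while $\Delta_t^+$ and $P_t$ are periodic. They are therefore equal.

Conversely, define $\Delta_t$ by (3). Then $\Delta_t\preceq P_t^{-1}\prec J$, so $N_t\succ0$. The same recursion gives (8). ■

**Proof of Lemma 6** We first check that $K^\circ$ has nonpositive off-diagonal entries. This is clear between layers. At $\nu=0$, the diagonal block of a layer $t\neq L$ is $J+\tau^2J^{-1}$. Its $(3,4)$ entry is $-\tau+\tau^3/(1-\tau^2)<0$. Apart from this entry and its transpose, the off-diagonal entries vanish, and their derivatives in $\nu$ are $-1+O(\tau^2)$. Thus all are negative for small $\nu>0$. The block of layer $L$ tends to $J$ as $\delta\to0$. This proves the description of $H^\circ$.

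We now use a standard fact (see Fallat et al., 2017, for its connection with faithfulness). Let a positive definite matrix be $D-T$, where $D$ is its diagonal and $T\ge0$. Its inverse is $\sum_{j\ge0}(D^{-1}T)^jD^{-1}$. Apply this to the principal submatrix outside $C$. It expresses $\operatorname{Cov}(u,v\mid C)$ as a sum of positive weights over the walks from $u$ to $v$ that avoid $C$. The weight of a walk does not depend on $C$. This proves perfectness.

For the second statement, put $d=J\pi>0$ and

$$f(\delta)=\operatorname{Cov}\big(d^\top(x_1-\delta\bar Ax_L),u\mid C\big).$$

At $\delta=0$ the graph is a connected chain of layers. Let $\Gamma$ be the conditional covariance matrix of this chain given $C$, with zero rows and columns on $C$. Subscripts 1 and $L$ on $\Gamma$ refer to layers.

If $u$ reaches layer 1 in the chain while avoiding $C$, then $f(0)=d^\top\Gamma_{1u}>0$.

Otherwise $\Gamma_{1u}=0$ and $C\ne\emptyset$. By the hypothesis, $u$ then reaches layer $L$, so $\Gamma_{Lu}$ is nonnegative and nonzero. To first order, $\delta$ changes only the block $K^\circ_{1L}=-\delta\bar G$ and its transpose. Differentiating the inverse gives

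$$f'(0)=d^\top(\Gamma_{11}\bar G-\bar A)\Gamma_{Lu}=-d^\top(J^{-1}-\Gamma_{11})\bar G\,\Gamma_{Lu}.$$

In the chain, $J^{-1}=\operatorname{Var}(x_1)$. Each entry of $J^{-1}-\Gamma_{11}$ is thus the total weight of walks that meet $C$, which is positive. Hence $f'(0)<0$.

In both cases $f(\delta)\neq0$ for small $\delta>0$. There are finitely many pairs $(u,C)$, so one $\delta$ serves for all. ■

**Proof of Lemma 7** Let $H$ be the graph in the statement. By construction, $H(\Sigma)\subseteq H$. It suffices to prove that $\operatorname{Cov}(u,v\mid C)\ne0$ whenever $u$ and $v$ are connected in $H\setminus C$. Taking $C$ to be all other vertices then gives $H(\Sigma)=H$.

Suppose $u$ and $v$ lie in one copy. They are connected within that copy, because its hub vertices form a clique of $H^\circ$. Their conditional covariance is nonzero at $\eta=0$ by Lemma 6, and hence for small $\eta$.

Suppose they lie in copies $i\neq j$. Let $\tilde u$ be the residual of $u$ after regression on the part of $C$ in its own copy. Its projection on the hub layers of that copy is $\psi_u^\top g^i+\psi_u'^\top g'^i$, where $\psi_u=\operatorname{Cov}(c^i,\tilde u)$ and $\psi'_u=\operatorname{Cov}(c'^i,\tilde u)$. Define the same objects for $v$. Expanding the Schur complement at $\eta=0$ and using (6) gives

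$$\operatorname{Cov}(u,v\mid C)=\eta\Big[(\pi^\top\psi_u)(\pi^\top\psi_v)+\theta\big(\psi_u^\top M_{ij}\psi_v+\psi_u^\top\psi'_v+\psi_u'^\top\psi_v\big)\Big]+O(\eta^2).$$

Both vertices reach the hub within their own copies. By Lemma 6, the first term in the bracket is nonzero. The claim follows for small $\theta$ and then small $\eta$. ■

**Proof of Proposition 8** The constants in $O(\tau)$ depend only on $m,k,\ell$. We take $\eta$ so small that $K$ is within $\tau$ of the direct sum of the $K^\circ$. We also require that the block of $K$ between all the layers 1 and all the layers $L$ be invertible. This is possible because at $\eta=0$ it is a direct sum of copies of $-G_1$.

*Step 1: Compatible splittings.* Take a splitting of one ring, and let $\mathcal R_t$ be the range of $F_t$. Use (4) with $y\in W_1^\perp$ and with $y\in P_1W_1$. These two subspaces span $\mathbb R^m$, and $\Delta_1P_1w=w$ for $w\in W_1$. We obtain

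$$\mathcal R_1=\{y^\top c+w^\top c':y\perp W_1,\ w\in W_1\}.$$

By (O1), $\mathcal R_2+\cdots+\mathcal R_L$ is the space of ring variables uncorrelated with $\mathcal R_1$. Its projection on the span of layers $L$ and 1 is therefore

$$\{w^\top g+y^\top g':w\in W_1,\ y\perp W_1\}.$$

Now take a splitting in each copy $i$, with subspace $W_1^i$. The covariance of variables from different copies equals that of their projections. By (6), the spaces $\mathcal R_2+\cdots+\mathcal R_L$ of different copies are uncorrelated exactly when, for all $i\ne j$,

$$W_1^i\subseteq W_1^j\quad\text{and}\quad w^\top(\pi\pi^\top+\theta M_{ij})w'=0\ \text{ for } w\in W_1^i,\ w'\in W_1^j .$$

Since $M_{0,k+1}=0$, this says that all copies have the same $W$, and that $W$ satisfies (F1) and (F2).

*Step 2: A faithful model gives a feasible subspace.* Let $Q$ be faithful. Every clique of $H(\Sigma)$ lies in the hub or in one of the links $2,\ldots,L$ of a copy. By Lemma 3, we can assign each row to such a set containing its support. Let $F_t^i$ and $F_{\rm hub}$ be the sums of squares of the assigned rows.

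The block of $F_t^i$ between its two layers is $-G_t$, since no other set contains both layers. So this link receives at least $m$ rows. Likewise, the hub receives at least $rm$ rows. These lower bounds add up to $n$, and all of them are therefore attained.

The $(L-1)m$ rows assigned to the links of copy $i$ are orthonormal, and the copy has the law of the ring. By (O2), $K^\circ-\sum_{t\ge2}F_t^i$ is positive semidefinite of rank $m$. Its rows outside the hub vanish, because $K$ and $K^\circ$ agree on those rows. We have thus obtained a splitting of each copy. Rows in different copies are uncorrelated, so Step 1 gives a common $W$ satisfying (F1) and (F2).

By (4), every row assigned to link 2 involves layer 1. Coordinates 2 and 5 of layer 2 have no common neighbor in layer 1. Hence no such row involves both, and (F3) follows.

*Step 3: The forms are nearly diagonal.* Let $W$ be feasible. By (5), it contains no nonzero vector with first coordinate zero. So $W$ is zero or is spanned by a vector $e_1+O(\tau)$.

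We have $P_t=I+O(\tau)$ for all $t$, and $A_t/\tau=I+O(\tau)$ for $t\ne1$. If $W$ is a line, it follows that $\Delta_t=e_1e_1^\top+O(\tau)$ in every layer. Coefficientwise,

$$F_t=x_{t-1,1}^2+\sum_{j\ge2}x_{t,j}^2+O(\tau). \tag{9}$$

If $W=0$, the same formula holds with $x_{t,1}$ in place of $x_{t-1,1}$.

*Step 4: Reading the effects.* Let $Q$ be faithful with $\rho(B)\le1$. Since $K=I+O(\tau)$, we may assume $\det K\ge1/2$ and $K_{vv}\le2$. Now

$$\det K=\det(I-B)^2\prod_vQ_{vv}^2,\qquad |\det(I-B)|\le2^n,\qquad Q_{vv}^2\le K_{vv}.$$

Hence $Q_{vv}^2\ge8^{-n}$ for every $v$. By (9), the diagonal entries of $F_{s+1}$ at $X$ and $Y$ are less than $8^{-n}$ for small $\tau$. The rows $q_X$ and $q_Y$ must therefore be assigned to link $s$.

Write a row of this link in the form (4). If it involves $Y$, its support in layer $s-1$ can contain only coordinate 3. Row 3 of $G_s$ is $\tau e_3^\top$ and $G_s$ is invertible, so $y$ is a multiple of $e_3$. The rows are linearly independent. Hence $q_Y$ is the only row of the link that involves $Y$, and $DE=-N_{23}/N_{33}$.

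The support of $q_X$ in layer $s-1$ lies in $\{2,3\}$. Rows 2 and 3 of $G_s$ span the vectors with this support, so the vector $y$ of $q_X$ lies in the span of $e_2,e_3$. As $q_X$ does not involve $Y$, we have $(Ny)_3=0$. Thus $q_X$ is a multiple of the variable $q$ in (7). Equation (2) proves the first statement.

*Step 5: A feasible subspace gives a model.* Use the splitting of $W$ in every copy. By Step 1, (O1) and (O2), the form

$$F_{\rm hub}=K-\sum_i\sum_{t\ge2}F_t^i$$

is positive semidefinite of rank $rm$. It is supported on the hub and equals $\sum_iF_1^i+O(\tau)$.

By (9), each of the forms $F_{\rm hub}$ and $F_t^i$, $t\ge2$, is within $O(\tau)$ of the sum of squares of a set of variables. The size of that set is the rank of the form, and these sets partition the variables.

In each form $F$, complete the square successively in the variables of its set. The step for $v$ produces $q_v=F_{\cdot v}/\sqrt{F_{vv}}$ and replaces $F$ by $F-q_vq_v^\top$. It removes $v$ from the form and lowers the rank by one, so nothing remains at the end. We obtain a solution of (1) with $Q=I+O(\tau)$. For small $\tau$, its model has $\rho(|B|)\le\gamma$.

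It remains to order these steps so that all supports are cliques. The hub and the links other than 2 and $s$ are cliques themselves.

In link $s$, remove coordinate 3 of layer $s$ first and coordinate 2 next. The first row uses only coordinate 3 of the earlier layer. The second uses only coordinates 2 and 3 of the earlier layer, and avoids coordinate 3 of layer $s$. The remaining rows avoid both removed variables. All these supports are cliques.

In link 2, remove coordinates 2 and 5 of layer 2 first. By (F3), the row of each avoids the other, and it uses only the coordinate with the same index in layer 1. The remaining rows avoid both variables. These supports are cliques as well.

Lemmas 3 and 7 show that the model is faithful. Step 4 gives its effects.

If $E_2=E$, then link 2 is a clique and (F3) is neither derived nor needed. The other arguments, including those for Lemmas 6 and 7, are unchanged. ■

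**Proof of Proposition 12** By Lemma 3, row $Y$ of $B$ is supported on $MB$. Let $\kappa$ be the total weight of directed closed walks that start at $Y$ and return to it only at the end. Then $((I-B)^{-1})_{YY}=1/(1-\kappa)$.

For $\gamma<\gamma'<1$, the corresponding total for $|B|/\gamma'$ is less than one, because this matrix has spectral radius less than one. Every closed walk has at least two edges. Letting $\gamma'$ decrease to $\gamma$ gives $|\kappa|\le\gamma^2$. Hence

$$\operatorname{Var}(\varepsilon_Y)=(1-\kappa)\operatorname{Cov}(Y,\varepsilon_Y)\le(1+\gamma^2)\operatorname{Cov}(Y,\varepsilon_Y).$$

Complete the square and substitute $\varepsilon_Y=Y-B_{Y\cdot}x$. This gives

$$\operatorname{Var}(aY-B_{Y\cdot}x)\le(a^2+\gamma^2)\operatorname{Var}(Y).$$

Let $\hat Y$ be the regression of $Y$ on $MB$. Subtracting $a^2\operatorname{Var}(Y-\hat Y)$ yields

$$\operatorname{Var}(a\hat Y-B_{Y\cdot}x)\le(\gamma^2+a^2R^2)\operatorname{Var}(Y).$$

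The left side is at least $(ab_X-DE)^2\operatorname{Var}(X\mid MB\setminus\{X\})$. ■

**Proof of Theorem 4** *Necessity.* Consider the matrices $B$ in Definition 2. They are described by a zero diagonal, the inequality $\rho(|B|)\le\gamma$, the diagonality of $(I-B)\Sigma(I-B)^\top$, and a finite list of allowed graphs. Deleting edges preserves d-separation, so the list is closed under deleting edges. These matrices therefore form a closed semialgebraic set. It is bounded, by Proposition 12 applied to every ordered pair of vertices. The effects are continuous rational functions on it. By the Tarski–Seidenberg theorem, their image is compact and semialgebraic.

*Sufficiency.* We first write $S$ as the projection, on the first two coordinates, of a compact set

$$Z=\{z\in\mathbb R^h:f_1(z)=\cdots=f_{k'}(z)=0\},\qquad \deg f_j\le2.$$

A closed semialgebraic set is a finite union $\bigcup_i\{p_{ij}\ge0\text{ for all }j\}$ with polynomials $p_{ij}$ (Bochnak et al., 1998, Theorem 2.7.2). Add variables with $a_i^2=a_i$, $\sum_ia_i=1$ and $b_{ij}^2=a_ip_{ij}$. The solution set is compact and projects onto $S$. Adding variables for intermediate products reduces the degrees to two and preserves compactness.

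Put $m=h+8$ and $k=k'+5$, and fix $\tau$ as in Proposition 8. Suppose $W$ is spanned by $w$, and put $\lambda=w^\top P_sw$. Then $\Delta_s=ww^\top/\lambda$, and (7) gives

$$\lambda q=\big[(\lambda J_{33}-w_3^2)e_2+(w_2w_3-\lambda J_{23})e_3\big]^\top J\xi_s-(J_{33}w_2-J_{23}w_3)\,w^\top x_s .$$

Therefore $\operatorname{pair}(W)=(T_1/T_0,D_1/D_0)$, where

$$T_1=\operatorname{Cov}(\lambda q,Y),\quad T_0=\operatorname{Cov}(\lambda q,X),\quad D_1=w_2w_3-\lambda J_{23},\quad D_0=\lambda J_{33}-w_3^2$$

are quadratic forms in $w$. If $w_1=1$ and $\varphi_1(w)=0$, then $T_0$ and $D_0$ are $1+O(\tau)$.

Let $\sigma>0$. In the chart $w_1=1$, write $(w_9,\ldots,w_m)=\sigma z$ and consider the equations

$$\varphi_1=0,\qquad w_7=\sigma T_0,\qquad w_8=\sigma D_0,\qquad T_1=w_7z_1,\qquad D_1=w_8z_2, \tag{10}$$

together with $f_j(z)=0$ for all $j$. They have degree at most two in $w$. Let $\varphi_1,\ldots,\varphi_k$ be their homogenizations to degree two.

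The zero subspace violates (F3), because $J_{25}=-\nu$. Every feasible subspace is thus a line, and by (10) its pair is $\sigma(z_1,z_2)\in\sigma S$.

Conversely, fix $z\in Z$. We need to solve (10), (F2) and (F3) for the seven unknowns $w_2,\ldots,w_8$. With $\tilde w=(A_s\cdots A_3)^\top w$, the last two conditions are

$$w^\top\Psi\pi=0,\qquad \tilde w_2\tilde w_5=J_{25}\,\tilde w^\top P_2\tilde w. \tag{11}$$

The coefficients of (10) and (11) extend continuously to $\sigma=\nu=0$, $A_1=0$. At this limit, $A_t=\tau J^{-1}$ for $t\neq1$, $\operatorname{Cov}(J\xi_s,x_s)=I$, and

$$P:=P_s=\operatorname{Var}(x_s)=\sum_{j=0}^{s-1}\tau^{2j}J^{-2j-1}.$$

In particular, $P_{34}>0$ and $P_{33}\ge1+\tau^2$, and the other entries of row 3 vanish. Hence

$$T_1=w_2\big[(1-P_{33})w_3-P_{34}w_4\big],\qquad D_1=w_2w_3. \tag{12}$$

Up to nonzero factors, (11) becomes $w_6=0$ and $w_2w_5=0$.

For every $z$, the limiting system has the solution $w_2=\tau$, $w_3=\cdots=w_8=0$. Its Jacobian there is invertible. Indeed, the linearizations of the first three equations of (10) force $dw_2=dw_7=dw_8=0$. Those of the last two then force $dw_3=dw_4=0$. Those of (11) force $dw_5=dw_6=0$.

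By the implicit function theorem and the compactness of $Z$, the system has a solution for every $z\in Z$ once $\sigma$ and $\nu$ are sufficiently small. Here we use $\|A_1\|\le\nu$. Fix such $\nu,\delta,\sigma$, and then choose $\theta,\eta$ as in Proposition 8. Both assertions of the theorem now hold for $\sigma S$.

Finally, replace $Y$ by $Y/\sigma$. This divides both effects by $\sigma$ in every model. It changes neither graphs nor spectral radii. ■

**Proof of Corollary 9** Give the descriptions of $S$ and $S'$ the same numbers of variables and equations, by adding variables constrained to be zero and trivial equations. Use the same $\tau,\nu,\beta,\delta,\sigma$ in the two constructions. By Lemma 7, the two covariance matrices are perfect and have the same graph. They therefore have the same conditional independence relations. They agree on copy 0, which contains every vertex within distance $\ell$ of layer $s$. ■

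**Proof of Corollary 10** Describe each number by a rational polynomial equation and a closed isolating interval with rational endpoints. The $f_j$ in the proof of Theorem 4 can then be taken rational. Choose all parameters rational. The $P_t$ are the unique solution of a rational linear system, and the rest of the construction uses only arithmetic operations. ■

**Proof of Theorem 11** *Membership.* In linear models, d-separation implies conditional independence (Spirtes, 1995; Koster, 1996). Since the given model is faithful, another model of $\Sigma$ is faithful exactly when its graph is Markov equivalent to the given graph. This can be checked in polynomial time (Richardson, 1996).

To certify non-uniqueness, guess such a graph. Then existentially quantify a model $B'$ of $\Sigma$ with this graph and a different effect. By the Perron–Frobenius theorem, $\rho(|B'|)\le\gamma$ holds exactly when each strongly connected component $D$ has a positive vector $y$ with $|B'_{DD}|y\le\gamma y$. Thus non-uniqueness is in $\exists\mathbb R$.

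*Hardness.* It is $\exists\mathbb R$-complete to decide whether rational polynomials of degree at most two have a common zero in the unit ball (Schaefer, 2013). After adding a slack variable, we may assume that the equations $f_j(z)=0$ include $\|z\|^2=1$. Let $Z\subseteq\mathbb R^h$ be their solution set.

Use the construction with $\ell=0$, $m=h+8$ and $E_2=E$. In addition to $\varphi_1$, take the homogenizations to degree two of

$$w_2=\tau/4,\qquad w_3=\tau/4,\qquad w_4=0,\qquad f_j\big(4(w_9,\ldots,w_m)/\tau\big)=0 .$$

Condition (F3) is absent, so $W=0$ is feasible. Its pair is $O(\nu)$. The reduction outputs the model built from $W=0$ in Step 5 of the proof of Proposition 8. The square roots in that step cancel from $B$ and $\Omega$, so this model is rational.

If $Z=\emptyset$, there is no other feasible subspace, and $\mathcal E_\gamma(\Sigma)$ is a single point.

If $z\in Z$, put $w_1=1$, $(w_9,\ldots,w_m)=\tau z/4$ and $w_7=w_8=0$. Since $\Psi\pi/\tau^{s-1}=e_6+O(\nu)$, condition (F2) determines $w_6=O(\nu)$ as an affine function of $w_5\in[0,\tau]$. The form $\varphi_1$ is negative at $w_5=0$ and positive at $w_5=\tau$. Hence there is a feasible line. By (12), it has

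$$|T_1|\ge\tau^4/16-O(\nu),\qquad D_1\ge\tau^2/16-O(\nu).$$

For small $\nu$, both of its effects differ from those of $W=0$.

It remains to bound the sizes of $\tau,\nu,\beta,\delta,\theta,\eta$. At each of these six choices, let $b$ be $n$ plus the bit length of the data already fixed. The requirements on the next parameter are of two kinds.

The first kind consists of the entrywise and norm estimates above. They come from matrix products, inverses, Schur complements and the geometric series for $P_t$. Their constants, and the reciprocals of their margins, are at most $2^{\operatorname{poly}(b)}$.

The second kind, in Lemmas 6 and 7, requires certain nonzero rational functions of the parameter not to vanish. By Cramer's rule, their numerators have degree and coefficient bit length at most $\operatorname{poly}(b)$, uniformly in $u,v,C$. Cauchy's root bound excludes nonzero roots of absolute value below $2^{-\operatorname{poly}(b)}$. The sets $C$ need not be enumerated.

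Thus each parameter can be taken to be a power of two with an exponent of polynomial size. There are only six choices, so the reduction runs in polynomial time. ■
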